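# Neural Tangent Kernel at Initialization: A Short Proof that Linear Width Suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

Banerjee, Cisneros-Velarde, Zhu and Belkin (2023) showed that width $\widetilde\Omega(n)$, for $n$ training samples, makes the neural tangent kernel (NTK) of a deep network with smooth activations positive definite at initialization. We give a short proof of their theorem that uses no Hermite expansion and no separate concentration analysis of the layer norms. A well-conditioned Gaussian vector contains independent noise in each coordinate, and the Efron–Stein inequality shows that this noise survives the activation. The matrix Chernoff bound then carries the estimate from one layer to the next. The proof applies to Lipschitz activations, smooth or not, and to every initialization variance.

## 1 INTRODUCTION

Many convergence guarantees for gradient descent on wide networks start from a lower bound on the minimum eigenvalue of the NTK (Jacot et al., 2018) at initialization. For smooth activations and deterministic inputs, Du et al. (2019) obtained such a bound at width quadratic in the number $n$ of samples. Banerjee et al. (2023) reduced the width to $\widetilde\Omega(n)$. At constant depth, their Theorem 4.1 bounds the minimum eigenvalue of the NTK below by a constant times $\lambda_1$, the minimum eigenvalue of the expected Gram matrix of the first hidden layer.

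The difficulty is inhomogeneity. After the first layer the samples have different, random norms, and these norms cannot be pulled out of the activation. Banerjee et al. handle this with two developments. One is a concentration analysis that keeps all the norms near a common value, for a tuned initialization variance. The other is a theory of generalized Hermite expansions, with a different variance for each sample. Does the theorem need either of them?

We show that it does not. Our proof is an induction over the layers, based on two observations.

1. If the Gram matrix of a layer is positive definite, the next pre-activation is a Gaussian vector plus noise that is independent across samples. Conditioning on the first summand reduces the eigenvalue bound to a bound on scalar variances, and unequal norms cause no trouble.
2. The norms therefore only have to stay in some fixed compact subset of $(0,\infty)$. Markov's inequality gives the upper bound. The lower bound can be read off the diagonal of the matrix inequality that already controls the eigenvalues.

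Section 2 reviews related work and Section 3 fixes the setting. Section 4 contains the entire proof. Section 5 shows that the width must depend on $\lambda_1$, a dependence that the original statement leaves inside its $\Omega(\cdot)$. Section 6 concludes.

## 2 RELATED WORK

Hermite expansions and matrix concentration were combined to bound feature and NTK eigenvalues by Oymak and Soltanolkotabi (2020), Nguyen and Mondelli (2020) and Nguyen et al. (2021). Karhadkar et al. (2024) treat ReLU networks on arbitrary spherical data, and Bombari et al. (2022) reach sublinear width under assumptions on the data distribution.

The closest works are Banerjee et al. (2023) and Tsipory et al. (2026). From the first we keep the reduction to the last hidden layer and the layer-by-layer conditioning. The second, working with bounded smooth activations, tightens the analysis of the first. It obtains width $\Omega(\frac{n}{\lambda_1}\log\frac{n}{\lambda_1}\log n)$ and an exponentially small failure probability. Our proof gives the same rates, which we do not claim as new.

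Both of our lemmas have precedents. The inequality in Lemma 4.1 is known without the factor $1/2$: Guo and Zhang (2022, Corollary 1) proved it with Hermite expansions and Schur products, in work on additive regression. We prove the version we need directly, by the standard device of splitting independent noise off a Gaussian vector. Its scalar step is a case of the maximal correlation inequality for partial sums of Dembo et al. (2001). Lemma 4.2 follows the truncated matrix Chernoff argument of Oymak and Soltanolkotabi (2020) and Nguyen and Mondelli (2020); see Becchetti et al. (2026) for a recent one-layer version. We apply it after whitening, which is also standard, so that it bounds the diagonal entries too.

## 3 PROBLEM SETUP: DEEP NETWORKS WITH LIPSCHITZ ACTIVATIONS

Let $X\in\mathbb R^{n\times d}$ have rows $\mathbf x_1^\top,\dots,\mathbf x_n^\top$. With $m_0=d$ and hidden widths $m_1,\dots,m_L$, the network is

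$$
\alpha^{(0)}(\mathbf x)=\mathbf x,\qquad
\alpha^{(l)}(\mathbf x)=\phi\Big(\tfrac{1}{\sqrt{m_{l-1}}}W^{(l)}\alpha^{(l-1)}(\mathbf x)\Big),\qquad
f(\theta;\mathbf x)=\tfrac1{\sqrt{m_L}}\mathbf v^\top\alpha^{(L)}(\mathbf x),
$$

where $l\in[L]=\{1,\dots,L\}$, $\phi$ acts entrywise, and $\theta=(W^{(1)},\dots,W^{(L)},\mathbf v)$. At the initialization $\theta_0$, all entries of the $W^{(l)}$ are independent $\mathcal N(0,\nu^2)$ variables with $\nu>0$, and $\mathbf v$ is arbitrary. The NTK is the $n\times n$ matrix

$$
K_{\rm ntk}(\theta)_{ij}=\langle\nabla_\theta f(\theta;\mathbf x_i),\nabla_\theta f(\theta;\mathbf x_j)\rangle .
$$

**Assumption 1 (Activation).** $\phi$ is 1-Lipschitz and $\phi(0)=0$.

**Assumption 2 (Input scaling).** $\|\mathbf x_i\|_2^2=d$ for all $i\in[n]$.

Banerjee et al. also assume that $\phi''$ is bounded, which we do not need. Where $\phi$ is not differentiable, any convention for $\phi'$ may be used in the NTK.

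Let $A^{(l)}\in\mathbb R^{n\times m_l}$ have rows $\alpha^{(l)}(\mathbf x_i)^\top$, evaluated at $\theta_0$, and define

$$
G^{(l)}=\frac1{m_l}A^{(l)}(A^{(l)})^\top,\qquad
\lambda_1=\lambda_{\min}\Big(\mathbb E_{g\sim\mathcal N(0,\nu^2\mathbb I_d)}\Big[\phi\big(\tfrac{Xg}{\sqrt d}\big)\phi\big(\tfrac{Xg}{\sqrt d}\big)^\top\Big]\Big).
$$

We write $\succeq$ for the positive semidefinite order and $\operatorname{diag}(S)$ for the diagonal part of a matrix $S$. The proof uses two textbook inequalities.

**Efron–Stein inequality** (Efron and Stein, 1981; Boucheron et al., 2013, Theorem 3.1). *If $F$ is a square-integrable function of independent random variables $\eta_1,\dots,\eta_k$, then*

$$
\operatorname{Var}F\le\sum_{j=1}^k\mathbb E\operatorname{Var}\big(F\mid(\eta_r)_{r\ne j}\big).
$$

**Matrix Chernoff bound** (Tropp, 2012, Theorem 1.1 and Remark 5.3). *Let $Y_1,\dots,Y_m$ be independent random symmetric $n\times n$ matrices with $0\preceq Y_j\preceq R\,\mathbb I_n$, and let $\mu=\lambda_{\min}(\sum_j\mathbb EY_j)$. Then*

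$$
\mathbb P\Big(\lambda_{\min}\Big(\sum_jY_j\Big)\le\frac\mu2\Big)\le n\,e^{-\mu/(8R)}.
$$

## 4 NEURAL TANGENT KERNEL AT INITIALIZATION

The NTK is positive semidefinite, so a bound $\lambda_{\min}(K_{\rm ntk})\ge c_0\lambda_1$ holds trivially when $\lambda_1=0$. We assume from now on that $\lambda_1>0$. Since $\phi(0)=0$, this implies that $\phi$ is not constant.

**Theorem 4.1 (Linear width suffices).** *Under Assumptions 1 and 2, there are constants $c_0,\kappa>0$, depending only on $\phi$, $\nu$ and $L$, with the following property. Let $\delta\in(0,1)$ and $N=\kappa n/\lambda_1$, and suppose that*

$$
m_l\ \ge\ 4N\log N\,\log\frac{2Ln}{\delta}\qquad\text{for all } l\in[L].\tag{1}
$$

*Then, with probability at least $1-\delta$,*

$$
\lambda_{\min}(K_{\rm ntk}(\theta_0))\ge c_0\lambda_1 .
$$

**Remark 4.1 (Recovering the original statement).** Theorem 4.1 of Banerjee et al. (2023) takes $L=O(1)$, variance $\nu^2=\sigma_0^2/\mathbb E_{z\sim\mathcal N(0,\sigma_0^2)}[\phi^2(z)]$, and equal widths $m=\Omega(n\log n\log(Ln/\delta))$. It asserts the same conclusion with probability at least $1-\delta-4L/m$. Its $\Omega(\cdot)$ treats $\lambda_1$ as a constant, as equation (10) of that paper makes explicit, and Section 5 shows that the statement would be false with a threshold independent of $\lambda_1$. Under the same convention, the right side of (1) is $O(n\log n\log(Ln/\delta))$. The original theorem follows, without the term $4L/m$. When the dependence on $\lambda_1$ is kept, (1) is weaker than their condition (10) by a factor of $\log n$, up to constants. □

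As in the original paper, the theorem reduces to a statement about the hidden layers, Theorem 4.2 below.

*Proof of Theorem 4.1.* The NTK is a sum of positive semidefinite matrices, one for each block of parameters. The block $\mathbf v$ contributes $G^{(L)}$, so $K_{\rm ntk}(\theta_0)\succeq G^{(L)}$. Apply Theorem 4.2 and take $c_0=\gamma_L$. □

We now define the constants. For $\zeta\sim\mathcal N(0,1)$ and $t>0$, let

$$
V(t)=\operatorname{Var}\phi(\nu\sqrt t\,\zeta).
$$

Since $|\phi(s)|\le|s|$, we have $V(t)\le\nu^2t$, and $V$ is continuous by dominated convergence. Also $V(t)>0$, because $\phi$ is continuous and not constant. Starting from $a_0=b_0=1$, define for $l\in[L]$

$$
a_l=\frac14\min_{a_{l-1}\le t\le b_{l-1}}V(t),\qquad
b_l=4\nu^2b_{l-1},\qquad
\gamma_l=\frac14\prod_{j=2}^{l}\frac{a_j}{2b_{j-1}}.\tag{2}
$$

By induction $0<a_l\le b_l$, and hence $\gamma_l>0$. Put $\kappa=\max_{l\in[L]}2b_l/\gamma_l$.

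**Theorem 4.2 (Gram matrices of the hidden layers).** *Under Assumptions 1 and 2 and condition (1), with probability at least $1-\delta$, every $l\in[L]$ satisfies*

$$
G^{(l)}\succeq\gamma_l\lambda_1\mathbb I_n
\qquad\text{and}\qquad
a_l\le G^{(l)}_{ii}\le b_l\quad\text{for all } i\in[n].\tag{3}
$$

*Proof of Theorem 4.2.* We first bound the expected contribution of one neuron, then pass to an average over neurons, and finally iterate over the layers.

**1. One neuron.**

**Lemma 4.1 (Independent noise survives the activation).** *Let $z\sim\mathcal N(0,S)$, where $S\succeq\rho\operatorname{diag}(S)$ and $\rho\in(0,1]$. Then, for every $w\in\mathbb R^n$,*

$$
\mathbb E\langle w,\phi(z)\rangle^2\ \ge\ \frac\rho2\sum_{i=1}^nw_i^2\operatorname{Var}\phi(z_i).
$$

*Proof.* Let $k=\lceil1/\rho\rceil\le2/\rho$ and $D=\operatorname{diag}(S)$. Since $S\succeq D/k$, we may write $z=y+\xi$ with independent $y\sim\mathcal N(0,S-D/k)$ and $\xi\sim\mathcal N(0,D/k)$. Given $y$, the coordinates of $z$ are independent, so

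$$
\mathbb E\langle w,\phi(z)\rangle^2\ \ge\ \mathbb E\operatorname{Var}\big(\langle w,\phi(z)\rangle\mid y\big)
=\sum_iw_i^2\,\mathbb E\operatorname{Var}\big(\phi(y_i+\xi_i)\mid y_i\big).
$$

Fix $i$, and let $\eta_1,\dots,\eta_k$ be independent $\mathcal N(0,S_{ii}/k)$ variables. The pair $(y_i,\xi_i)$ has the law of $(\eta_1+\dots+\eta_{k-1},\,\eta_k)$. Apply the Efron–Stein inequality to $\phi(\eta_1+\dots+\eta_k)$. Its $k$ terms are equal by symmetry, so

$$
\operatorname{Var}\phi(z_i)\le k\,\mathbb E\operatorname{Var}\big(\phi(y_i+\xi_i)\mid y_i\big).
$$

Combine the two displays and use $1/k\ge\rho/2$. □

**2. One layer.**

**Lemma 4.2 (Averaging over neurons).** *Let $b,\lambda>0$, and let $u\in\mathbb R^n$ be a random vector with $\mathbb Ee^{u_i^2/b}\le2$ for all $i$ and $\Sigma:=\mathbb E[uu^\top]\succeq\lambda\mathbb I_n$. Let $G$ be the average of $m$ independent copies of $uu^\top$. Suppose that $\varepsilon\in(0,1)$, $N\ge8bn/\lambda$ and $m\ge4N\log N\log(2n/\varepsilon)$. Then, with probability at least $1-\varepsilon$,*

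$$
G\succeq\tfrac14\Sigma\qquad\text{and}\qquad\max_iG_{ii}\le b .
$$

*Proof.* From $1+x\le e^x$ we get $\lambda\le\mathbb Eu_1^2\le b$, so $N\ge8$. Markov's inequality for $e^{mG_{ii}/b}$ gives, for each $i$,

$$
\mathbb P(G_{ii}>b)\le(2/e)^m\le e^{-m/4}\le\frac{\varepsilon}{2n}.
$$

For the lower bound, let $T=\|u\|_2^2/(2bn)$. Convexity of the exponential gives $\mathbb Ee^{2T}\le2$. On the event $\{T>\log N\}$ we have $T\le e^T\le e^{2T}/N$. Using $uu^\top\preceq2bnT\,\mathbb I_n$, we obtain

$$
\mathbb E\big[uu^\top\mathbf 1_{\{T>\log N\}}\big]\preceq\frac{4bn}{N}\,\mathbb I_n\preceq\frac\lambda2\,\mathbb I_n\preceq\frac12\Sigma .
$$

Hence the matrix $Y=\Sigma^{-1/2}uu^\top\Sigma^{-1/2}\,\mathbf 1_{\{T\le\log N\}}$ satisfies

$$
\mathbb EY\succeq\frac12\mathbb I_n,\qquad
0\preceq Y\preceq\frac{2bn\log N}{\lambda}\,\mathbb I_n\preceq\frac{N\log N}{4}\,\mathbb I_n .
$$

Let $Y_1,\dots,Y_m$ be the copies of $Y$ corresponding to the summands of $G$. By the matrix Chernoff bound,

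$$
\Sigma^{-1/2}G\,\Sigma^{-1/2}\succeq\frac1m\sum_jY_j\succeq\frac14\mathbb I_n
$$

except with probability at most $ne^{-m/(4N\log N)}\le\varepsilon/2$. A union bound proves the lemma. □

**3. Induction over the layers.**

Set $\gamma_0=0$, so that (3) holds for $l=0$ by Assumption 2. Fix $l\in[L]$, and condition on any values of $W^{(1)},\dots,W^{(l-1)}$ for which (3) holds at layer $l-1$. By a union bound over the first layer at which (3) fails, it suffices to show that (3) then holds at layer $l$ with probability at least $1-\delta/L$.

The rows of $W^{(l)}$ are independent $\mathcal N(0,\nu^2\mathbb I_{m_{l-1}})$ vectors. The columns of $A^{(l)}$ are therefore independent copies of

$$
u=\phi(z),\qquad z\sim\mathcal N(0,\nu^2G^{(l-1)}),
$$

and $G^{(l)}$ is the average of $m_l$ independent copies of $uu^\top$. Let $\Sigma=\mathbb E[uu^\top]$. Since $a_{l-1}\le G_{ii}^{(l-1)}\le b_{l-1}$ and $|u_i|\le|z_i|$, the definitions (2) give

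$$
\Sigma_{ii}\ge\operatorname{Var}u_i\ge4a_l,\qquad
\mathbb Ee^{u_i^2/b_l}\le\mathbb Ee^{\zeta^2/4}=\sqrt2 .\tag{4}
$$

We claim also that

$$
\Sigma\succeq4\gamma_l\lambda_1\mathbb I_n.\tag{5}
$$

For $l=1$ this is the definition of $\lambda_1$, since $\gamma_1=1/4$. For $l\ge2$, condition (3) at layer $l-1$ gives $G^{(l-1)}\succeq\rho\operatorname{diag}(G^{(l-1)})$ with $\rho=\gamma_{l-1}\lambda_1/b_{l-1}\in(0,1]$. Lemma 4.1 and (4) then give $\Sigma\succeq2\rho a_l\mathbb I_n=4\gamma_l\lambda_1\mathbb I_n$.

By (1), (4), (5) and the choice of $\kappa$, Lemma 4.2 applies with $b=b_l$, $\lambda=4\gamma_l\lambda_1$ and $\varepsilon=\delta/L$. Thus, with probability at least $1-\delta/L$, we have $\max_iG^{(l)}_{ii}\le b_l$ and $G^{(l)}\succeq\Sigma/4$. The last inequality gives $G^{(l)}\succeq\gamma_l\lambda_1\mathbb I_n$ by (5), and its diagonal gives $G^{(l)}_{ii}\ge a_l$ by (4). This is (3) at layer $l$, and Theorem 4.2 is proved. □

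**Remark 4.2 (Failure probability).** For equal widths $m\ge8N\log N\log(2Ln)$, condition (1) holds with $\delta=e^{-m/(8N\log N)}$. This is the rate obtained by Tsipory et al. (2026). □

**Remark 4.3 (Activations with $\phi(0)\neq0$).** The proof covers every non-constant 1-Lipschitz activation, including the sigmoid and softplus, after setting $b_l=8(\phi(0)^2+\nu^2b_{l-1})$ in (2). Indeed $u_i^2\le2\phi(0)^2+2z_i^2$, so the exponential moment in (4) is at most $e^{1/4}\sqrt2<2$. The bound $V(t)\le\nu^2t$ still holds, and the rest is unchanged. □

**Remark 4.4 (Depth).** Theorem 4.1 holds for every $L$. The constants (2) are chosen for the regime $L=O(1)$ of the original theorem, and we have not optimized their dependence on $L$. □

## 5 THE IMPORTANCE OF THE FIRST-LAYER EIGENVALUE

Both (1) and the proof of Banerjee et al. (2023) ask for more width as $\lambda_1$ decreases. The following example, which is not used in Section 4, shows that no threshold independent of $\lambda_1$ can work. Its activation satisfies the original smoothness assumption as well.

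**Proposition 5.1 (The width must depend on $\lambda_1$).** *Let $L=1$ and $d=2$, and let $\phi(t)=t^3(1-t)^3$ on $[0,1]$ and $\phi(t)=0$ elsewhere. For every $\nu>0$, $n\ge29$ and width $m$, there are inputs satisfying Assumption 2 for which $\lambda_1>0$ but $K_{\rm ntk}(\theta_0)$ is singular with probability at least $0.99$.*

*Proof.* Fix $\mathbf x_*$ on the circle of radius $\sqrt2$. Almost surely, none of the $m$ pre-activations at $\mathbf x_*$ equals $0$ or $1$. So there is a deterministic disc $U$ centered at $\mathbf x_*$, of radius less than $1$, such that with probability at least $0.99$ no pre-activation takes either value on $U$. Choose $n$ distinct inputs on the circle inside $U$.

On that event, every coordinate of $\nabla_\theta f(\theta_0;\mathbf x)$ agrees on $U$ with a polynomial in $\mathbf x$ of degree at most $6$. These polynomials form a space of dimension $28$. The Jacobian, and hence the NTK, therefore has rank at most $28<n$.

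Suppose that $\lambda_1=0$. Then some $w\ne0$ satisfies $\sum_jw_j\phi(\langle\mathbf x_j,g\rangle/\sqrt2)=0$ for almost every $g\in\mathbb R^2$, and by continuity for every $g$. Fix $i$ and send $g$ to infinity along the line $\langle\mathbf x_i,g\rangle/\sqrt2=1/2$. No two inputs are parallel, so all terms with $j\ne i$ eventually vanish, leaving $w_i\phi(1/2)=0$. As $i$ was arbitrary, $w=0$, a contradiction. □

## 6 CONCLUSIONS

The linear-width theorem of Banerjee et al. (2023) follows from a conditional variance bound and the matrix Chernoff bound, applied layer by layer. The argument uses only two properties of the activation: it grows at most linearly, and its variance under a Gaussian input is bounded below on compact ranges of scales. Inhomogeneity, smoothness and the initialization variance affect at most the constants.

## References

A. Banerjee, P. Cisneros-Velarde, L. Zhu, and M. Belkin. Neural tangent kernel at initialization: Linear width suffices. In *UAI*, PMLR 216:110–118, 2023.

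L. Becchetti, M. Russo, and R. Skorupinski. Dimension-free rank lifting from random hyperplane arrangements. arXiv:2609.39855, 2026.

S. Bombari, M. H. Amani, and M. Mondelli. Memorization and optimization in deep neural networks with minimum over-parameterization. In *NeurIPS*, 2022.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.

A. Dembo, A. Kagan, and L. A. Shepp. Remarks on the maximum correlation coefficient. *Bernoulli*, 7(2):343–350, 2001.

S. Du, J. Lee, H. Li, L. Wang, and X. Zhai. Gradient descent finds global minima of deep neural networks. In *ICML*, 2019.

B. Efron and C. Stein. The jackknife estimate of variance. *Annals of Statistics*, 9(3):586–596, 1981.

Z. Guo and C.-H. Zhang. Extreme eigenvalues of nonlinear correlation matrices with applications to additive models. *Stochastic Processes and their Applications*, 2022. arXiv:1904.12897.

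A. Jacot, F. Gabriel, and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. In *NeurIPS*, 2018.

K. Karhadkar, M. Murray, and G. Montúfar. Bounds for the smallest eigenvalue of the NTK for arbitrary spherical data of arbitrary dimension. arXiv:2405.14630, 2024.

Q. Nguyen and M. Mondelli. Global convergence of deep networks with one wide layer followed by pyramidal topology. In *NeurIPS*, 2020.

Q. Nguyen, M. Mondelli, and G. Montúfar. Tight bounds on the smallest eigenvalue of the neural tangent kernel for deep ReLU networks. In *ICML*, 2021.

S. Oymak and M. Soltanolkotabi. Toward moderate overparameterization: Global convergence guarantees for training shallow neural networks. *IEEE Journal on Selected Areas in Information Theory*, 2020.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12(4):389–434, 2012.

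M. Tsipory, O. Gaash, I. Harel, N. Srebro, and D. Soudry. Global convergence in deep networks via the second law of thermodynamics. arXiv:2610.24775, 2026.
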